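# Paying for Genuine Data: Exactly Truthful Quantity-Based Rewards for Data Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A data marketplace would like to pay $u(n)$ for $n$ genuine data points, but it can neither observe $n$ nor recognize fabricated points. Truthful mechanisms for general distributions give up on such price lists, and they require posterior inference. We show that the price list can be kept.

For every prior, we characterize, up to its boundary, the set of expected reward schedules that can be offered truthfully to agents holding at most half of the data. Comparing agents with their peers turns out to be as powerful as knowing the true distribution, and the threshold of one half cannot be raised. A fixed price per genuine point is exactly implementable under a mild condition. For Dirichlet processes and other rich priors, so is *every* strictly increasing schedule.

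For a fixed price we also give a closed-form two-sample statistic that uses no posterior. It is exactly truthful for a dense class of priors, including some for which inference is NP-hard. When it is run without the prior, the gain from fabrication is at most the prior's Fisher information, whatever the dataset size. For Dirichlet processes this is optimal to within one data point.

## 1 Introduction

Many proposals for data markets and consortia reward a contributor according to how many points she supplies [7, 8]. Such a rule is easy to announce and can be matched to the cost of collecting data. Taken literally, it also pays for invented points.

The usual defense is to score each submission against the data of the other agents. Clinton et al. [1] carried this out for arbitrary distributions and arbitrary misreports, using a loss modeled on the Cramér–von Mises (CvM) statistic. Their mechanism is truthful, and more data earns more. Three difficulties remain.

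1. The designer does not control how much more. The reward follows a learning curve fixed by the prior, so their marketplace needs assumptions on the slope and concavity of that curve.
2. Exact truthfulness requires a posterior expectation, which may be intractable.
3. Their prior-agnostic variant is truthful only up to a slack at least as large as the benefit of acquiring infinitely many further points.

**Our contributions.** We address all three. Our main result is that, in expectation, a designer can usually pay for genuine data exactly as if its quantity were verifiable.

### 1.1 Overview of Contributions

**Model.** We use the Bayesian model of [1]. A distribution $P$ is drawn from a prior $\Pi$. Each agent holds a private number of i.i.d. points from $P$ and may submit any dataset of any size.

**Key technical challenges.** A truthful reward with *some* increasing schedule can be built from a scoring rule. A *prescribed* schedule adds an equality constraint for every dataset size. Moreover, the designer sees only finitely many peer points, while $P$ may be infinite-dimensional. The rank conditions normally used to replace ground truth by a correlated signal are then unavailable.

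**Our method and results.** In §2 we show that the only obstacle to a schedule is a *forgery*: a way of turning one random number of genuine points into another, with exactly the right law. The key step is that a forgery which fools enough peer data also fools an observer who knows $P$ (Theorem 1). We then rule out profitable forgeries for large classes of priors (Theorem 2).

In §3 we make the fixed price explicit. The mechanism checks a first-order condition that genuine data satisfies under its own posterior, and this check does not require the posterior (Theorems 3 and 4). In §4 we remove the prior and prove a matching lower bound (Theorem 5).

**Applications.** In §5 we make quantity-based sharing rules robust to fabrication. We also obtain a marketplace that buys data at cost.

### 1.2 Related Work

**Truthful data sharing.** For Gaussian means, [2] and [3] induce a prescribed amount of data collection, and [3] does so with payments that may be negative. The mechanisms of [1, 4, 5] are forms of peer prediction [9] for more general Bayesian models. They evaluate posteriors, and their expected rewards are determined by the model. Hu et al. [6] obtain approximately truthful reports of data quality from a statistical test.

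**Eliciting the amount of data.** Fang et al. [11] elicit an expert's precision in a normal model. Frongillo et al. [10] elicit sample sizes under conjugate priors, using two reference points in the Dirichlet case. They ask how to handle sampling costs beyond the normal model. What repeated observations can elicit is studied in [15]. To our knowledge, no earlier work implements a prescribed schedule in the private sample size for general priors.

**Correlated information.** Our warm-up is the construction of Crémer and McLean [12]. For continuous types, that approach generally yields only approximations [13]. The duality between incentives and undetectable deviations appears in [14], and the first step of our Lemma 1 is Blackwell's theorem [16]. The second step, which removes all rank conditions, is particular to i.i.d. data. Forgeries are an exact, random-size form of sample amplification [18]. The use of KL divergence to count samples is familiar from sequential sampling [19].

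**Score matching.** In an exponential family, the conditional mean of our statistic is the Hyvärinen score [20, 21] of the reported posterior, up to terms that do not depend on the report. The underlying integration by parts is that of Diaconis and Ylvisaker [22] and of the van Trees inequality [23]. We remove sampling bias as in kernel two-sample tests [24]. Our contribution is that this score can be paid from peer data, that it extends to nonparametric priors, and that it prices data linearly.

## 2 Truthful Price Lists in a Bayesian Setting

**Setting.** The data space $\mathcal X$ is standard Borel, and $\mathcal D=\bigsqcup_{k\ge0}\mathcal X^k$. We write $P^k$ for the product measure and $P^kh=\int h\,dP^k$.

Fix one agent and suppose that the others are truthful. Given $P\sim\Pi$, she holds $X\sim P^n$, and the others jointly hold an independent $Z\sim P^N$. Dataset sizes do not depend on $P$. For each $N$, a mechanism specifies a measurable reward $R(y,z)$ for submitting $y\in\mathcal D$.

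Let $q_x$ be a fixed version of the law of $Z$ given $X=x$, and let $U(y\mid x)=\int R(y,z)\,q_x(dz)$. The *schedule* of the mechanism is $r(n)=\mathbb E\,R(X,Z)$.

**Requirements.**

1. *Truthfulness:* $U(y\mid x)\le U(x\mid x)$ for every $n$, almost every $x\in\mathcal X^n$, and every $y\in\mathcal D$.
2. *Prescribed rewards:* $r(n)=u(n)$ for $0\le n\le N$.

We call $u\in\mathbb R^{\{0,\dots,N\}}$ *implementable* if a bounded mechanism meets both requirements. The first makes truthful reporting a Nash equilibrium at every profile of sizes. The second concerns every agent who holds at most half of the data. In comparison, the "more is better" (MIB) property of [1] asks only that $r$ be strictly increasing.

### 2.1 Warm-up when $\mathcal X$ is finite

Suppose that $\Pi$ has a density on the simplex. Imagine padding $X$ with fresh draws to a multiset $T$ of size $N$. Viewing $Z$ as a multiset too, the matrix $\Pr(T=t,Z=z)$ is the Gram matrix in $L^2(\Pi)$ of the multinomial probabilities. It is therefore invertible, and we can solve for $R$ so that

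$$
\mathbb E[R(y,Z)\mid T]=\begin{cases}u(|y|)&y\subseteq T,\\ -B&\text{otherwise.}\end{cases}
$$

Every invented point risks the penalty $B$. If $u$ is increasing and $B$ is large, the agent submits exactly what she has.

This argument needs a finite, invertible matrix. For a general prior we argue by duality.

### 2.2 A General Characterization

**Algorithm 1 description.** The designer fixes a finite menu of bets on the peers' data. The mechanism selects the bet that is best for someone holding the submitted dataset. It is bounded and truthful by construction, so the question is which schedules menus can produce.

> **Algorithm 1: A menu mechanism**
>
> 1. **Input:** the prior and bounded measurable $h_1,\dots,h_J:\mathcal X^N\to\mathbb R$.
> 2. Given $y$, let $j$ be the first index maximizing $\int h_j\,dq_y$.
> 3. Return $R=h_j(Z)$.

For a probability vector $\nu$ on $\{0,\dots,N\}$, let $P^\nu=\sum_k\nu_kP^k$. This is the law of a genuine dataset of random size, on $\mathcal D_N=\bigsqcup_{k\le N}\mathcal X^k$.

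**Definition 1.** A pair $(\nu,\nu')$ is a *forgery* if there is a Markov kernel $K$ on $\mathcal D_N$ such that $P^\nu K=P^{\nu'}$ for $\Pi$-almost every $P$.

Discarding points gives trivial examples.

**Theorem 1.** *Let $\Pi$ be any prior and let $N\ge1$.*

*(a) If $u$ is implementable, even by a mechanism that also observes $P$, then $\langle\nu,u\rangle\ge\langle\nu',u\rangle$ for every forgery.*

*(b) If these inequalities hold, then $u$ is a limit of schedules of Algorithm 1.*

*(c) If they hold strictly whenever $\nu\ne\nu'$, then Algorithm 1 implements $u$ exactly for some menu.*

Thus ground truth can add only boundary points to the set of implementable schedules. In case (c), MIB can also be retained beyond $n=N$ whenever some bounded truthful mechanism has it (Appendix A.1).

**Definition 2.** A prior is *complete* if, for every $N$, every bounded symmetric $h$ with $P^Nh=0$ for $\Pi$-almost every $P$ satisfies $h(Z)=0$ almost surely.

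**Theorem 2.** *Let $N\ge1$.*

*(a) Suppose that every set of prior probability one contains distinct $P,P'$ with $\mathrm{KL}(P\|P')<\infty$. Then $u(n)=n$ is implementable.*

*(b) Suppose that $\Pi$ is complete and $P$ is almost surely not a point mass. Then every strictly increasing $u$ is implementable.*

*(c) The conclusion of (b) also holds when $P=\mathcal N(\theta,1)$ and the prior on $\theta$ has unbounded support.*

Part (a) covers every prior, other than a point mass, on a family with pairwise finite KL divergences. Examples are regular exponential families, finite Gaussian mixtures, and regression with Gaussian noise, a fixed covariate law and square-integrable regression functions.

For part (b), write $\mathrm{DP}(\alpha G)$ for the Dirichlet process with mass $\alpha$ and base distribution $G$.

**Proposition 1.** *The following priors are complete:*

- *priors with a density on a finite simplex;*
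- *priors on densities with respect to a fixed probability measure that have full $L^1$ support;*
- *priors with the same null sets as a Dirichlet process.*

Some hypothesis is needed in (a). Let $P=\frac12\delta_0+\frac12\delta_\theta$ with $\theta\in\{1,2\}$, and take one point. If it is $\theta$, output a draw from $P^2$ conditioned on not being $(0,0)$. If it is $0$, output $(0,0)$ with probability $1/3$ and nothing otherwise. This is a forgery with $\nu=\delta_1$ and $\nu'=\frac13\delta_0+\frac23\delta_2$. It turns one point into $4/3$ points on average.

The restriction to $n\le N$ is also needed.

**Proposition 2.** *In the beta-Bernoulli model with $N\ge2$ even, there is $\eta>0$ such that every truthful mechanism satisfies $r(1)\le\eta\,r(0)+(1-\eta)\,r(N+1)$. Hence some strictly increasing schedules on $\{0,\dots,N+1\}$ cannot be offered.*

## 3 A Truthful Mechanism without Posterior Computation

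Theorem 2 is an existence result. For a fixed price per point, we now give a formula.

**Feature maps.** Let $\phi$ map $\mathcal X$ measurably into a separable Hilbert space $H$, with $\mathbb E\|\phi(X_1)\|^2<\infty$. Put

$$
\mu_P=\mathbb E_P\phi,\qquad V(P)=\mathbb E_P\|\phi-\mu_P\|^2,\qquad \Phi(y)=\sum_j\phi(y_j),\qquad S_y=\Phi(y)-|y|\mu_P .
$$

**Definition 3.** A function $s\in L^2(\Pi;H)$ is a *score* of $\Pi$ if, for every $n\ge0$,

$$
\mathbb E[\,S_X+s(P)\mid X\,]=0\quad\text{almost surely.}\tag{1}
$$

The *Fisher information* of the prior is $I(\Pi)=\mathbb E\|s(P)\|^2$.

In an exponential family with sufficient statistic $\phi$ and a smooth, rapidly decaying prior density $\pi(\theta)$, the score is $\nabla\log\pi$. Equation (1) then says that the gradient of the posterior density integrates to zero. No normalizing constant is involved.

**Algorithm 2 description.** The designer supplies an estimator $g$ of the score. Write $\hat s(P)=\mathbb E_P\,g(W)$, and assume that $\mathbb E\|g(W)\|^2<\infty$.

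> **Algorithm 2: A score-corrected two-sample statistic**
>
> 1. **Input:** a feature map $\phi$ and a function $g:\mathcal X^M\to H$.
> 2. Split the others' data into $Z$, of size $N\ge2$, and $W$, of size $M$.
> 3. Set $\bar\phi=\Phi(Z)/N$ and $\hat V=\frac1{N-1}\sum_a\|\phi(Z_a)-\bar\phi\|^2$.
> 4. Given $y$ of size $k$, set $B=\Phi(y)-k\bar\phi$.
> 5. Return $R=\left(2k+\dfrac{k^2}{N}\right)\hat V-\|B\|^2-2\langle B,g(W)\rangle$.

For $H=\mathbb R^d$, this takes $O(k+N)$ feature evaluations and vector operations, and one evaluation of $g$.

For real-valued data, take $\phi(x)=\mathbf 1\{x\le\cdot\}\in L^2(\lambda)$, where $\lambda$ is a probability measure with positive density. Then $\|B\|^2=k^2\int(F_y-F_Z)^2d\lambda$ is a CvM statistic, and $\Phi(y)$ determines the multiset $y$.

**Theoretical results.** Define the *gain from misreporting* at size $n$ as the supremum of $\mathbb E[U(f(X)\mid X)-U(X\mid X)]$ over measurable strategies $f$. Here $U$ averages over both $Z$ and $W$.

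**Theorem 3.** *Algorithm 2 has the following properties.*

*(a) Given $P$, a truthful agent with $n$ points has expected reward exactly $nV(P)$, for every $n$ and $g$.*

*(b) Suppose that $\Pi$ has a score $s$. For every $n$, almost every $x$ and every $y$, with $D=S_y-S_x$,*

$$
U(y\mid x)-U(x\mid x)=\mathbb E\big[\,2\langle D,s-\hat s\rangle-\|D\|^2\ \big|\ X=x\big].\tag{2}
$$

*In particular, the gain from misreporting is at most $\mathbb E\|s-\hat s\|^2$ at every size.*

*(c) If $\hat s=s$, the mechanism is truthful. If also $V(P)>0$ almost surely, then every report that changes $|x|$ or $\Phi(x)$ is strictly worse than the truth.*

The next theorem gives two cases in which truthfulness is exact.

**Theorem 4.**

*(a) Let $\phi$ be bounded, and let $d\Pi\propto\exp(P^\ell\psi)\,d\mathrm{DP}(\alpha G)$ for a bounded measurable $\psi:\mathcal X^\ell\to\mathbb R$. Then $\hat s=s$ for*

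$$
g(w_0,\dots,w_\ell)=\alpha\big(\mu_G-\phi(w_0)\big)+\psi(w_1,\dots,w_\ell)\sum_{j=1}^\ell\big(\phi(w_j)-\phi(w_0)\big).
$$

*Thus $\ell+3$ peer points make Algorithm 2 truthful for agents of every size. As $\ell$ and $\psi$ vary, these priors are dense in total variation among the priors absolutely continuous with respect to $\mathrm{DP}(\alpha G)$.*

*(b) Let $\mathcal X=\{1,\dots,d\}$ with $d\ge2$, and let $\phi(x)=e_x$. Let $\Pi$ have density proportional to $e^{\Psi}$ with respect to $\mathrm{Dirichlet}(a)$, where $\Psi\in C^2(\mathbb R^d)$. Then*

$$
s(p)=a-\|a\|_1\,p+(\operatorname{diag}p-pp^\top)\nabla\Psi(p)
$$

*is a score. Let $L$ be its Lipschitz constant on the simplex, and take $g(W)=s(\Phi(W)/M)$. If $M>4L^2(n+L)$, then the true multiset is the unique best report for an agent with $n$ points.*

The priors in (a) are known in population genetics [28]. In (b) the estimator is biased, but changing even one point costs more than the bias can repay.

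These results do not come from posteriors that happen to be easy.

**Proposition 3.** *For the priors in Theorem 4(a) with finite $\mathcal X$ and $\ell=2$, it is NP-hard to approximate a posterior predictive probability within $0.1$, even when $\psi$ is polynomially bounded.*

On these instances, the conditional expectation in the Bayesian loss of [1] is NP-hard to approximate. Algorithm 2 is exactly truthful, runs in polynomial time, and uses five peer points.

We can also control the realized reward. Let $\Sigma_P$ be the covariance operator of $\phi$, so that $V(P)=\operatorname{tr}\Sigma_P$.

**Proposition 4.** *Suppose that $\|\phi\|\le1$, $N\ge\max(n,2)$ and $\mathbb E_P\|g(W)\|^2\le b^2$. Given $P$, the standard deviation of the truthful reward is at most $3n\|\Sigma_P\|_F+(9+3b)\sqrt{nV(P)}$.*

For large $n$, the relative fluctuation is therefore at most of order $\|\Sigma_P\|_F/\operatorname{tr}\Sigma_P$. This is small when the features have high effective dimension.

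## 4 A Prior-Agnostic Mechanism

**Changes to Algorithm 2.** Set $g=0$. The mechanism now uses no prior and needs only two peer points. One genuine point still earns $\mathbb EV(P)$, which is the natural unit for the gain from misreporting.

**Theorem 5.** *Let $\phi$ be bounded and let $g=0$.*

*(a) Under every prior with a score, the gain from misreporting is at most $I(\Pi)$ at every size.*

*(b) Let $H=\mathbb R^d$ and let $P_0$ be any distribution. If $dP\propto e^{\langle\theta,\phi\rangle}dP_0$ with $\theta\sim\mathcal N(0,\sigma^2\mathrm{Id})$, the gain is at most $d/\sigma^2$.*

*(c) Under any Dirichlet process of mass $\alpha$, the gain is at most the reward for $\alpha$ points.*

*(d) Conversely, take any mechanism that does not depend on the prior, is bounded on datasets of each size, and pays truthful agents $n\,v(P)$ in expectation under every $P$. For every $n$ and $\alpha>0$, there is a Dirichlet process of mass $\alpha$ under which the gain is at least the reward for $\lceil\alpha\rceil-1$ points.*

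In (b), the agent may know $P_0$ exactly. It can be a generative model that is correct in everything except a small shift of the features. Fabrication is still worth a bounded number of points, however large $n$ is.

## 5 Applications to Data Sharing Problems

**1. Quantity-based sharing rules.** Let $\rho_i(n_1,\dots,n_m)$ be any payment rule that is strictly increasing in $n_i$. For each vector $n_{-i}$ of the others' submitted sizes, apply Theorem 2(b) or (c) to $u(n)=\rho_i(n,n_{-i})$. Truthful reporting becomes a Nash equilibrium. Every agent without a strict majority of the data receives exactly $\rho_i$ in expectation.

**2. A marketplace with costly collection.** Agent $i$ chooses $n_i$ before seeing any data and pays $c_i(n_i)$. The buyer posts a price $p>0$ and need not know the costs. Let $n_i^*$ maximize $pn-c_i(n)$ over the sizes available to agent $i$.

**Corollary 1.** *In either of the following cases, there is a mechanism under which collecting $n_i^*$ points and reporting them truthfully is a Nash equilibrium, with expected payments $pn_i^*$.*

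- *The prior is as in Theorem 4(a), $\mathbb EV(P)>0$, and $\sum_{j\ne i}n_j^*\ge\ell+3$ for all $i$.*
- *The prior is as in Theorem 2(a), and no agent $i$ is able to collect more than $\sum_{j\ne i}n_j^*$ points.*

*Proof.* Scale the mechanism so that its schedule is $pn$. An agent who collects $n$ points then has expected utility at most $pn-c_i(n)$, with equality when she is truthful. ∎

With a common cost $c$ per point and $p=c$, every size is optimal for the agents. Subject to the conditions above, the buyer can request the efficient quantity and keep the whole surplus. No assumption on a learning curve is needed. As in [3], and unlike in [1], realized payments may be negative.

## 6 Conclusion

Payment by quantity is compatible with truthfulness. When no agent holds a majority, peer data can replace ground truth, and exact forgeries are the only obstacle to a price list. A fixed price per point can often be paid by a simple two-sample statistic.

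*Limitations.* The guarantees are for risk-neutral agents. Theorems 1 and 2 give no quantitative bound on the size of the menu or of the rewards, although Algorithm 2 is explicit. As in [1], the truthful equilibrium need not be unique. The prior-agnostic guarantee is an approximate equilibrium, and we do not claim that an exact one lies nearby.

## A Proofs omitted from Section 2

### A.1 The characterization

Let $C\subseteq\mathbb R^{\{0,\dots,N\}}$ be the set of schedules of Algorithm 1. Its elements have the form

$$
r(n)=\mathbb E\max_j\int h_j\,dq_X,\qquad |X|=n.
$$

Menus can be scaled, and two menus can be combined by taking all pairwise sums. Hence $C$ is a convex cone. It contains all constant vectors.

**Lemma 1.** *If $\langle\nu,r\rangle\ge\langle\nu',r\rangle$ for every $r\in C$, then $(\nu,\nu')$ is a forgery.*

*Proof.* Given $P$, let $X\sim P^\nu$, $X'\sim P^{\nu'}$ and $Z\sim P^N$ be independent.

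*Step 1: a kernel that fools the peers.* By Borel isomorphism, we may take $\mathcal X$ to be compact metric. The set $\mathcal Q$ of probability measures on $\mathcal X^N$ is then convex, weakly compact and metrizable.

Every continuous convex function on $\mathcal Q$ is a supremum of maps $q\mapsto\int h\,dq$ with $h$ continuous. By compactness, it is a uniform limit of finite maxima of such maps. The hypothesis therefore says that the law of $q_X$ dominates the law of $q_{X'}$ in convex order. Lemma 2 gives a coupling $(Q,Q')$ of these laws with $\mathbb E[\int h\,dQ\mid Q']=\int h\,dQ'$ for all continuous $h$.

Define $K$ as follows. Given $X$, put $Q=q_X$ and draw $Q'$ from its conditional law given $Q$. Then draw $Y$ from the conditional law of $X'$ given $q_{X'}=Q'$.

By construction, $Y$ has the law of $X'$, we have $q_Y=Q'$ almost surely, and $Y$ is independent of $Q$ given $Q'$. Since $\mathbb E[h(Z)\mid X,Q',Y]=\int h\,dQ$,

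$$
\mathbb E[h(Z)\mid Q',Y]=\mathbb E\Big[\int h\,dQ\ \Big|\ Q'\Big]=\int h\,dq_Y .
$$

So $(Y,Z)$ and $(X',Z)$ have the same law.

*Step 2: the same kernel fools an observer of $P$.* For a measurable $E\subseteq\mathcal D_N$, let

$$
e_E(P)=(P^\nu K)(E)-P^{\nu'}(E).
$$

The peers hold enough data to run $K$ themselves, so they can estimate this error without bias. Specifically, $e_E(P)=P^Nh_E$ for the bounded function

$$
h_E(z)=\sum_{k=0}^N\Big(\nu_k\,K(E\mid z_1,\dots,z_k)-\nu'_k\,\mathbf 1_E(z_1,\dots,z_k)\Big).\tag{3}
$$

Both $Y$ and $X'$ are independent of $Z$ given $P$. By Step 1,

$$
0=\mathbb E\big[(\mathbf 1_E(Y)-\mathbf 1_E(X'))\,h_E(Z)\big]=\mathbb E\big[e_E(P)^2\big].
$$

Letting $E$ range over a countable generating algebra gives $P^\nu K=P^{\nu'}$ almost surely. ∎

**Proof of Theorem 1.** (a) Draw the agent's size from $\nu$ and let her apply $K$. Given $P$, her report and $Z$ have law $P^{\nu'}\otimes P^N$. She therefore earns $\langle\nu',u\rangle$, whether or not the reward depends on $P$. By truthfulness, this is at most $\langle\nu,u\rangle$.

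(b) Let $w\ne0$ satisfy $\langle w,r\rangle\ge0$ for all $r\in C$. Since $C$ contains the constants, the entries of $w$ sum to zero. Thus $w$ is a positive multiple of $\nu-\nu'$ for distinct probability vectors $\nu,\nu'$. By Lemma 1 they form a forgery, so $\langle w,u\rangle\ge0$. The bipolar theorem puts $u$ in the closure of $C$.

(c) Now $\langle w,u\rangle>0$ for every such $w$. If $u$ were outside the interior of the convex cone $C$, separation would give such a $w$ with $\langle w,u\rangle\le0$. Hence $u\in\operatorname{int}C$. ∎

To retain MIB at all sizes in case (c), let $R'$ be bounded and truthful with a strictly increasing schedule $r'$. For small $\delta>0$, the restriction of $u-\delta r'$ to $\{0,\dots,N\}$ lies in $C$. Add $\delta R'$ to the corresponding menu mechanism. The menu's schedule is nondecreasing at all sizes, because an agent can discard points. The sum is therefore strictly increasing at all sizes.

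### A.2 Proof of Theorem 2

Fix a forgery $(\nu,\nu')$ with kernel $K$ and $\nu\ne\nu'$. By Theorem 1(c), it suffices to show that $\langle\nu,u\rangle>\langle\nu',u\rangle$.

(a) Choose distinct $P,P'$, both satisfying the forgery identity, with $\mathrm{KL}(P\|P')<\infty$. A dataset reveals its size, so

$$
\mathrm{KL}(P^\nu\|P'^\nu)=\langle\nu,u\rangle\,\mathrm{KL}(P\|P'),
$$

and likewise for $\nu'$. Data processing gives $\langle\nu,u\rangle\ge\langle\nu',u\rangle$.

Suppose that equality holds. Let $X\sim P'^\nu$, $Y\sim K(\cdot\mid X)$ and $\Lambda=\frac{dP^\nu}{dP'^\nu}(X)$. The likelihood ratio of $Y$ is $\mathbb E[\Lambda\mid Y]$. Equality in Jensen's inequality for the strictly convex function $t\log t$ forces $\Lambda=\mathbb E[\Lambda\mid Y]$ almost surely. Taking moments of order $t\in[\frac12,1]$ gives

$$
\sum_k\nu_k\rho_t^k=\sum_k\nu_k'\rho_t^k,\qquad \rho_t=\int\Big(\frac{dP}{dP'}\Big)^tdP'.
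$$

The function $\rho_t$ is continuous, and $\rho_{1/2}<1=\rho_1$. The two polynomials thus agree on an interval, which contradicts $\nu\ne\nu'$.

(b) Draw $\tau\sim\nu$ and $\tau'\sim\nu'$ independently of $(P,Z)$. Let $Y\sim K(\cdot\mid Z_1,\dots,Z_\tau)$ and $Y'=(Z_1,\dots,Z_{\tau'})$.

The function $h_E$ in (3) has $P^Nh_E=0$ almost surely. By completeness, its symmetrization vanishes almost surely. So for every bounded symmetric $f$,

$$
\mathbb E\big[(\mathbf 1_E(Y)-\mathbf 1_E(Y'))f(Z)\big]=\mathbb E[h_E(Z)f(Z)]=0 .
$$

Hence $Y$ and $Y'$ have the same joint law with the multiset of $Z$. In particular, $Y$ is almost surely a sub-multiset of $Z$.

Condition on $P,\tau,Z_1,\dots,Z_\tau$ and $Y$. If $|Y|>\tau$, some value $a$ occurs more often in $Y$ than among the first $\tau$ points. It must then occur among the other $N-\tau$ points. This has conditional probability $1-(1-P\{a\})^{N-\tau}$, which is less than one because $P$ is not a point mass.

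Therefore $|Y|\le\tau$ almost surely. Since $|Y|\sim\nu'\ne\nu$, we get $\langle\nu-\nu',u\rangle=\mathbb E[u(\tau)-u(|Y|)]>0$.

(c) Suppose that $K$ increases the size with positive probability. Then there are $k<j$ with $\nu_k>0$, a bounded set $A\subseteq\mathbb R^k$ and a bounded set $E\subseteq\mathbb R^j$ such that $\int_AK(E\mid x)\,dx>0$. For suitable positive constants and $\Pi$-almost every $\theta$ with $|\theta|>c_0$,

$$
c_1e^{-k(|\theta|+c_0)^2/2}\le(P^\nu K)(E)=P^{\nu'}(E)\le c_2e^{-j(|\theta|-c_0)^2/2}.
$$

This fails for large $|\theta|$. So the size never increases, and we finish as in (b). ∎

### A.3 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $h$ be bounded and symmetric, with $P^Nh=0$ almost surely. For distributions $Q_0,\dots,Q_N$, the map $t\mapsto(\sum_jt_jQ_j)^Nh$ is a homogeneous polynomial. Its coefficient of $t_1\cdots t_N$ is $N!\,(Q_1\otimes\dots\otimes Q_N)h$.

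In the first case, $P\mapsto P^Nh$ is a homogeneous polynomial that vanishes on a subset of the simplex of positive volume. It vanishes identically, so $h=0$.

In the second case, $L^1$ continuity gives $P^Nh=0$ for every density. The coefficient above then vanishes for all densities $Q_j$, so $h=0$ almost everywhere.

In the third case, we may assume that $\Pi=\mathrm{DP}(\alpha G)$. By Lemma 3, given $Z$ we can write $P=t_0Q_0+\sum_{j\ge1}t_j\delta_{Z_j}$, where $t$ has a density and is independent of $(Q_0,Z)$. For almost every $(Q_0,Z)$, the polynomial vanishes for almost every $t$ in the simplex. Its coefficient $N!\,h(Z)$ is therefore zero. ∎

**Proof of Proposition 2.** Let the prior be $\mathrm{Beta}(a,b)$ and put $n=N+1$. Let $m_j>0$ be the probability of $j$ ones among $n$ points, and let $q_j$ be the resulting law of $Z$. If $z$ contains $i$ ones, then in terms of rising factorials

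$$
q_j(z)=\frac{(a+j)_i\,(b+n-j)_{N-i}}{(a+b+n)_N}.
$$

This is a polynomial in $j$ of degree $N<n$, so $\sum_j(-1)^j\binom njq_j=0$.

Let an agent with $j$ ones submit a single point, equal to one with probability

$$
\kappa_j=\frac jn+t\,\frac{(-1)^j}{m_j}\binom nj .
$$

Since $n$ is odd, all $\kappa_j$ lie in $(0,1)$ for small $t>0$. The second term does not affect the joint law of the report and $Z$. This law is therefore that of one genuine point and $Z$, and the strategy earns $r(1)$.

Choose $\eta\in(0,1)$ with $\kappa_j\in[\eta/2,1-\eta/2]$ for all $j$. The strategy is a mixture of a fair coin, with weight $\eta$, and another strategy using $n$ points. The coin needs no data. By truthfulness, the two components earn at most $r(0)$ and $r(n)$ respectively.

The inequality excludes every schedule with $r(0)=0$, $r(1)=1$ and $r(N+1)<1/(1-\eta)$. ∎

## B Proofs omitted from Section 3

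### B.1 Proof of Theorem 3

Fix $P$ and a report $y$ of size $k$. We have $\mathbb E_P\hat V=V(P)$, $\mathbb E_PB=S_y$ and $\mathbb E_P\|B\|^2=\|S_y\|^2+k^2V(P)/N$. Since $W$ is independent of $Z$ given $P$,

$$
\mathbb E_PR=2kV(P)-\|S_y\|^2-2\langle S_y,\hat s(P)\rangle.\tag{4}
$$

Part (a) follows from $\mathbb E_PS_X=0$ and $\mathbb E_P\|S_X\|^2=nV(P)$.

For (b), let $X_{n+1}$ be one more draw from $P$. Apply (1) to all $n+1$ points, take the inner product with $\phi(X_{n+1})$, and condition on $X$. Since $\mathbb E_P\langle\phi,\phi-\mu_P\rangle=V(P)$, this gives

$$
\mathbb E\big[\langle\mu_P,S_X+s\rangle+V(P)\ \big|\ X\big]=0.\tag{5}
$$

Fix $x$ for which (1) and (5) hold and the conditional second moments are finite. Write $\mathbb E_x$ for the posterior expectation. Put $j=|y|-n$ and $\Delta=\Phi(y)-\Phi(x)$, so that $D=\Delta-j\mu_P$. By (4),

$$
U(y\mid x)-U(x\mid x)=\mathbb E_x\big[2jV-2\langle D,S_x+s\rangle+2\langle D,s-\hat s\rangle-\|D\|^2\big].
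$$

By (1) and (5), $\mathbb E_x\langle D,S_x+s\rangle=j\,\mathbb E_xV$. The first two terms cancel, which proves (2). The bound on the gain follows from $2\langle D,e\rangle-\|D\|^2\le\|e\|^2$.

For (c), put $\hat\mu=\mathbb E_x\mu_P$ and $\sigma_x^2=\mathbb E_x\|\mu_P-\hat\mu\|^2$. The loss from reporting $y$ is

$$
\mathbb E_x\|D\|^2=\|\Delta-j\hat\mu\|^2+j^2\sigma_x^2.\tag{6}
$$

Equations (1) and (5) also give

$$
\mathbb E_xV=-\mathbb E_x\langle\mu_P-\hat\mu,\,S_x+s\rangle.\tag{7}
$$

If $V>0$ almost surely, then (7) forces $\sigma_x>0$. So (6) vanishes only when $j=0$ and $\Delta=0$. ∎

### B.2 Proof of Theorem 4

Call $F(P)=P^nh$, with $h$ bounded and measurable, a *polynomial*. Polynomials form an algebra. Let $dP_\theta\propto e^{\langle\theta,\phi\rangle}dP$, and let $\partial F(P)$ be the gradient of $\theta\mapsto F(P_\theta)$ at zero. For bounded $\phi$, differentiation gives $\partial F(P)=\mathbb E_P[h(X)S_X]$. Hence $s$ is a score if and only if

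$$
\mathbb E[\partial F+Fs]=0\quad\text{for every polynomial }F.\tag{8}
$$

(a) Under $\mathrm{DP}(\alpha G)$, Lemma 3 gives $\mathbb E[\mu_P\mid X]=(\Phi(X)+\alpha\mu_G)/(n+\alpha)$. So $s_0=\alpha(\mu_G-\mu_P)$ satisfies (1).

Let $\Psi(P)=P^\ell\psi$. Apply (8) under the Dirichlet process to $F\Psi^j/j!$ and sum over $j$. The series converges uniformly, because $F,\Psi,\partial F,\partial\Psi$ and $s_0$ are bounded. We obtain

$$
\mathbb E_{\mathrm{DP}}\big[e^\Psi\big(\partial F+F(s_0+\partial\Psi)\big)\big]=0.\tag{9}
$$

Thus $s=s_0+\partial\Psi$ is a score of $\Pi$, and the stated $g$ has exactly this mean under $P$.

For density, consider functions $f(P(A_1),\dots,P(A_J))$ with $f$ continuous and strictly positive on $[0,1]^J$. They are dense in the nonnegative cone of $L^1(\mathrm{DP})$, because the maps $P\mapsto P(A)$ generate the $\sigma$-algebra. By Weierstrass's theorem, the logarithm of each is a uniform limit of polynomials.

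(b) Here $\mu_P=P$ and $\partial\Psi(p)=(\operatorname{diag}p-pp^\top)\nabla\Psi(p)$. Approximating $\Psi$ in $C^1$ on the simplex by polynomials extends (9) to $\Psi$. This proves the formula for $s$.

By (7) and the Lipschitz bound,

$$
0<\mathbb E_xV=n\sigma_x^2-\mathbb E_x\langle P-\hat\mu,\,s(P)-s(\hat\mu)\rangle\le(n+L)\sigma_x^2 .
$$

Let $y$ differ from $x$ as a multiset. If $j\ne0$, then (6) gives $\mathbb E_x\|D\|^2\ge\mathbb E_xV/(n+L)$. If $j=0$, then $n\ge1$ and $\|D\|^2=\|\Delta\|^2\ge2$. Since $V\le1$, the same bound holds.

On the other hand,

$$
\|s(P)-\hat s(P)\|^2\le L^2\,\mathbb E_P\|\Phi(W)/M-P\|^2=L^2V(P)/M .
$$

When $M>4L^2(n+L)$, it follows that $\mathbb E_x\|s-\hat s\|^2<\frac14\mathbb E_x\|D\|^2$. By Cauchy–Schwarz, (2) is strictly negative. ∎

### B.3 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** We reduce from CLIQUE. Take a graph on $\{1,\dots,d\}$ with adjacency matrix $A$ and clique number $\omega$, and an integer $2\le\kappa\le d$. Put

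$$
\Lambda=1-\frac1\omega,\qquad\gamma=\frac1{2\kappa(\kappa-1)},\qquad\vartheta=1-\frac1\kappa-\gamma .
$$

Then $\Lambda\ge\vartheta+\gamma$ if $\omega\ge\kappa$, and $\Lambda\le\vartheta-\gamma$ otherwise.

On the simplex over $\{0,\dots,d\}$, let $f(p)=\vartheta p_0^2+\sum_{i,j\ge1}A_{ij}p_ip_j$. Let the prior have density proportional to $e^{\beta f}$. By Lemma 4, $f(p)\le\vartheta p_0+\Lambda(1-p_0)$, and the maximum of $f$ is $f^*=\max(\vartheta,\Lambda)\le1$.

Call $p$ *bad* if $p_0\ge1/4$ when $\omega\ge\kappa$, or if $p_0\le3/4$ when $\omega<\kappa$. Bad points satisfy $f\le f^*-\gamma/4$.

Let $p^*$ be a maximizer and let $\delta=\gamma/16$. Consider the points $(1-\delta)p^*+\delta q$, where $q$ is in the simplex and $\min_jq_j\ge1/(2d+2)$. They have relative volume $(\delta/2)^d$, and all their coordinates are at least $\delta/(2d+2)$. Since $f$ has nonnegative coefficients, they satisfy $f\ge(1-\delta)^2f^*\ge f^*-\gamma/8$.

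After any $n$ observations, the posterior probability of the bad set is therefore at most

$$
e^{-\beta\gamma/8}\,(2/\delta)^d\,\big((2d+2)/\delta\big)^n .
$$

This is below $0.1$ for some $\beta$ polynomial in $d$ and $n$. The predictive probability of the letter $0$ is then at most $0.35$ if $\omega\ge\kappa$, and at least $0.675$ otherwise.

The loss of [1] requires this probability when its evaluation point, counted among the observations, equals $0$. ∎

**Proof of Proposition 4.** The case $n=0$ is trivial. Write $B=\sum_jc_j\xi_j$, where the $\xi_j$ are the centered features of $X$ and $Z$, and $c_j\in\{1,-n/N\}$. Then $\sum c_j^2\le2n$, $\sum c_j^4\le2n$ and $\mathbb E\|\xi_j\|^4\le4V$. Hence

$$
\operatorname{Var}\|B\|^2=\sum_jc_j^4\operatorname{Var}\|\xi_j\|^2+2\sum_{j\ne l}c_j^2c_l^2\|\Sigma_P\|_F^2\le8nV+8n^2\|\Sigma_P\|_F^2 .
$$

Next, $\hat V$ is a U-statistic of order two whose kernel lies in $[0,2]$ and has mean $V$. Lemma 5 gives $\operatorname{Var}\hat V\le4V/N$, and the coefficient of $\hat V$ is at most $3n$. Finally, $\mathbb E\langle B,g(W)\rangle^2\le2nVb^2$ by independence. Adding the three standard deviations gives the claim. ∎

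## C Proofs omitted from Section 4

**Proof of Theorem 5.** Part (a) is Theorem 3(b) with $\hat s=0$.

(b) Tilts compose, so the gradient of $F(P)$ in $\theta$ is $\partial F(P)$ at every $\theta$. Gaussian integration by parts gives $\mathbb E\,\partial F=\mathbb E[F\theta]/\sigma^2$. By (8), $s=-\mathbb E[\theta\mid P]/\sigma^2$ is a score. Jensen's inequality gives $I(\Pi)\le d/\sigma^2$.

(c) The score is $s_0=\alpha(\mu_G-\mu_P)$. Equation (7) with $n=0$ gives $\mathbb EV=\alpha\,\mathbb E\|\mu_P-\mu_G\|^2$. Hence $I(\Pi)=\alpha\,\mathbb EV$.

(d) Let $j=\lceil\alpha\rceil-1$ and fix any $G$. Draw $P\sim\mathrm{DP}((\alpha-j)G)$ and $T\sim P^j$. The law $\Pi_t$ of $P$ given $T=t$ is a Dirichlet process of mass $\alpha$.

Let $\Gamma(t)$ be the gain of an agent with prior $\Pi_t$ who appends $t$ to her $n$ points. When $T$ is random, the padded dataset is a genuine sample of size $n+j$. Therefore

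$$
\mathbb E\,\Gamma(T)=j\,\mathbb E\,v(P)=\mathbb E\big[\,j\,\mathbb E_{\Pi_T}v(P)\big].
$$

So $\Gamma(t)\ge j\,\mathbb E_{\Pi_t}v(P)$ for some $t$. ∎

## D Known results

**Lemma 2** (Cartier; see [17]). *Let $\mathcal Q$ be a compact, convex, metrizable subset of a locally convex space. Let $\lambda,\lambda'$ be Borel probability measures on $\mathcal Q$ with $\int f\,d\lambda\ge\int f\,d\lambda'$ for every continuous convex $f$. Then there is a coupling $Q\sim\lambda$, $Q'\sim\lambda'$ such that $\mathbb E[a(Q)\mid Q']=a(Q')$ for every continuous affine $a$.*

**Lemma 3** ([25]). *If $P\sim\mathrm{DP}(\alpha G)$ and $X\sim P^n$, then $\mathbb EP=G$ and the posterior is $\mathrm{DP}(\alpha G+\sum_j\delta_{X_j})$. This is the law of $t_0Q_0+\sum_jt_j\delta_{X_j}$ for independent $Q_0\sim\mathrm{DP}(\alpha G)$ and $t\sim\mathrm{Dirichlet}(\alpha,1,\dots,1)$.*

**Lemma 4** ([26]). *If a graph has adjacency matrix $A$ and clique number $\omega$, then the maximum of $p^\top Ap$ over probability vectors is $1-1/\omega$.*

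**Lemma 5** ([27]). *A U-statistic of order two on $N$ i.i.d. points has variance at most $2/N$ times the variance of its kernel.*
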